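\documentclass[10pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\D}{\mathrm{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\renewcommand{\div}{\operatorname{div}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Loss of approximation order for mesh-aligned laminates\\ in shape optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how closely a design with one laminate per mesh element can approach the optimal compliance of a two-dimensional elastic body, the compliance being evaluated exactly. We treat pure traction problems whose optimal stress is Lipschitz, piecewise smooth and has principal values of opposite sign. On square meshes of width $h$ the best error is $O(h^2)$ if the optimal layers are nowhere parallel to the mesh. If they turn through a mesh direction at a nonzero rate inside the composite region, second order is lost. Every design then has error at least $c\,h^{9/5}$, and at least $c\,h^{3/2}$ if its density stays away from one near such a point. Under a transversality condition the order $h^{3/2}$ is attained, and refinement towards the curves of alignment gives the error $N^{-1}\ln^2N$ with $N$ elements. The latter rate is optimal on slowly varying quadtree meshes, under the same density restriction. Cutting all squares along both diagonals restores second order.
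\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with the discretization of the design in elastic shape optimization. In two dimensions and for a single load, the relaxed minimum compliance problem is solved by orthogonal laminates of rank two. They are described by a density $\theta$, a ratio $m$ and an angle $\alpha$. Geihe and Rumpf \cite{GeRu15} derived an a posteriori error estimate for this problem on adaptive square meshes. Their estimate has no term for the angle, which is eliminated by an invariance argument. In their scheme the density is constant on each element, while the angle follows the stress from point to point. Many other methods assign a single microstructure to each element. One is thus led to ask what it costs to freeze the angle as well, and where in the domain this cost arises.

As the cost functional is stationary at the optimum, one expects an error of order $h^2$ for smooth solutions, and a need for refinement only at singularities and interfaces. We show that this expectation is wrong. The dominant error can come from the curves on which the optimal layers are parallel to the mesh, although the optimal design is perfectly smooth there.

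We consider pure traction problems whose optimal stress is Lipschitz, piecewise $C^3$ and has principal values of opposite sign. Solid regions are allowed. The error of a design is the excess of its exact cost over the optimal one. Lower bounds for it therefore apply to the output of any algorithm. Freezing $\theta$ and $m$ costs $O(h^2)$, and so does freezing all parameters if the layers are nowhere parallel to the mesh. Now suppose that at some point of the composite region the layers turn through a mesh direction at a nonzero rate. For the upper bounds in the first three statements below, suppose also that all alignment is transversal in the sense of \eqref{eq:T}.
\begin{itemize}
\item[-] On uniform square meshes the best error has exact order $h^{3/2}$ among all elementwise constant laminates, of any rank, whose density stays away from one near that point. Without the restriction on the density it lies between $c\,h^{9/5}$ and $C\,h^{3/2}$.
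\item[-] With the same density restriction, the best error on slowly varying quadtree meshes with $N$ elements has exact order $N^{-1}\ln^2N$. Uniform meshes give $N^{-3/4}$.
\item[-] If rank two laminates are given a small artificial shear modulus $\beta\ge h$, and $\theta\ge8\beta$, the best error has exact order $h^2/\sqrt\beta$. No upper restriction on the density is needed here.
\item[-] If every square is cut along both diagonals, the best error is $O(h^2)$.
\end{itemize}
The mechanism is as follows. The component $\sigma_{12}$ of an equilibrated stress cannot jump across any edge of a square mesh, so its variation has to take place inside the elements. An orthogonal laminate carries no shear in its own frame. If it is inclined to the mesh by a small angle $\gamma$, a variation of $\sigma_{12}$ by $h$ therefore forces the normal stresses to vary by $h/\gamma$. This costs $h^2/\gamma^2$ per unit area. Alternatively, additional layers can carry the shear at a cost $h$ per unit area. The two costs balance on a strip of width $\sqrt h$.

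{\it Review of related work.}
The relaxed problem and the optimality of sequential laminates are treated in \cite{FrMu86,KoSt86,Av87,AlKo93}, and the associated numerical method in \cite{AlBoFr97,Al02}. Our error identity is based on the translation by $\det\sigma$ that underlies the polyconvexity argument of Kohn and Strang \cite{KoSt86}. Allaire and Aubry \cite{AlAu99} showed that, for principal stresses of opposite sign, every optimal composite shares the degeneracy of the rank two laminate. Lemma~\ref{lem:osc} uses a quantitative form of this fact.

The closest numerical analysis is \cite{GeRu15} and its sequel \cite{CoGeLe15}, in which each element of an adaptive mesh carries one microscopic geometry. Both give weighted a posteriori estimates rather than convergence orders. Elementwise constant tensors subject to the Hashin-Shtrikman bounds are optimized numerically in \cite{TyStMa26}. For scalar design problems, convergence rates in one dimension are given in \cite{CaCaLu11}, and a convergent adaptive method in \cite{BaCa08}. The influence of the mesh orientation on the approximation of oscillating minimizing sequences is well known \cite{Lu96}, but our problem is already relaxed and its solution is regular. The effect also differs from checkerboarding \cite{DiSi95}, which is caused by the discretization of the state equation. We are not aware of earlier matching upper and lower estimates for the design error of laminates in elasticity.

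Section~\ref{sec:basics} introduces the problem and an exact representation of the error. Lower estimates are proved in section~\ref{sec:lower} and upper estimates in section~\ref{sec:upper}. Section~\ref{sec:mesh} deals with the choice of the mesh and section~\ref{sec:reg} with the regularized shear modulus. An explicit example follows in section~\ref{sec:example}.

\section{Shape optimization with elementwise constant laminates}\label{sec:basics}
Let $D\subset\R^2$ be a simply connected Lipschitz polygon made of finitely many unit squares of the integer lattice. A balanced traction $g$ acts on all of $\partial D$. The feasible stresses are
\[
 \Sigma:=\{\sigma\in L^2(D,\R^{2\times2}_{\rm sym})\;|\;\div\sigma=0\text{ in }D,\ \sigma\nu=g\text{ on }\partial D\}\,.
\]
Two elements of $\Sigma$ differ by $\cof\D^2\psi=\Delta\psi\,I-\D^2\psi$ with an Airy potential $\psi\in H^2_0(D)$, and every such $\psi$ occurs. Integration by parts shows that $\int_D\det\sigma\dx$ is constant on $\Sigma$.

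A sequential laminate $q$ of an isotropic solid $A$ and void is given by a density $\theta\in(0,1]$, finitely many unit vectors $b_j$ along the layers, and proportions $m_j>0$ with sum one. Its complementary energy density is, see \cite{AlBoFr97,Al02},
\begin{equation}\label{eq:W}
\begin{aligned}
 W(q,\sigma)&=A^{-1}\sigma:\sigma+\frac{\kappa+\mu}{4\kappa\mu}\,\frac{1-\theta}{\theta}\,L_q(\sigma)\,,\\
 L_q(\sigma)&=\min\Big\{\sum_jm_ja_j^2\;\Big|\;a_j\in\R,\ \sigma=\sum_jm_ja_j\,b_j\otimes b_j\Big\}\,.
\end{aligned}
\end{equation}
Here $\kappa$ and $\mu$ are the bulk and shear moduli of $A$. We set $L_q(\sigma)=\infty$ if there is no such representation, and we omit the term containing $L_q$ if $\theta=1$. For two orthogonal layer directions $n,t$ with proportions $1-m$ and $m$, the value $L_q(\sigma)$ is finite only if $\sigma_{nt}:=\sigma n\cdot t=0$. It then equals
\begin{equation}\label{eq:two}
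 \frac{\sigma_{nn}^2}{1-m}+\frac{\sigma_{tt}^2}{m}
 =(\sigma_{nn}-\sigma_{tt})^2+\frac{(m\sigma_{nn}+(1-m)\sigma_{tt})^2}{m(1-m)}\,.
\end{equation}
Every composite of $A$ and void is at most as stiff as some sequential laminate of the same density \cite{Av87,Al02}. Hence our lower estimates also hold for arbitrary composites. Void elements are covered by letting $\theta\to0$.

The cost of a design is its compliance plus $l$ times its volume. We choose the units of stress and energy such that $l=\frac{\kappa+\mu}{4\kappa\mu}=1$, and we put
\begin{gather*}
 J[q]:=\min_{\sigma\in\Sigma}\int_DW(q,\sigma)+\theta\dx\,,\qquad
 F(\sigma):=\inf_q\,\big(W(q,\sigma)+\theta\big)\,,\\
 J^\ast:=\min_{\sigma\in\Sigma}\int_DF(\sigma)\dx\,,\qquad E[q]:=J[q]-J^\ast\,.
\end{gather*}
Thus $J^\ast$ is the optimal value of the relaxed problem \cite{AlKo93} and $E[q]$ is the error of the design. A \emph{quadtree mesh} is a finite partition of $D$ into dyadic squares of side at most one, and $\T_h$ is the uniform one of width $h=2^{-k}$. A \emph{design on a mesh} is constant on each of its elements.

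We identify the deviator of a stress with the complex number $d(\sigma):=\sigma_{11}-\sigma_{22}+2i\sigma_{12}$. A dot between complex numbers denotes the real scalar product. In our units
\begin{equation}\label{eq:A}
 A^{-1}\sigma:\sigma=|d(\sigma)|^2+\kappa^{-1}\det\sigma\,.
\end{equation}
The numbers $\omega_j:=d(b_j\otimes b_j)$ have modulus one, and the representation in \eqref{eq:W} gives $d(\sigma)=\sum_jm_ja_j\omega_j$. Hence $L_q(\sigma)\ge|d(\sigma)|^2$. If $\sigma$ has eigenvalues $\lambda_1>0>\lambda_2$, then by \eqref{eq:two} equality holds for layers along the eigenvectors and $m=|\lambda_2|/(\lambda_1+|\lambda_2|)$. Therefore
\begin{equation}\label{eq:F}
 F(\sigma)=\min_{0<\theta\le1}\Big(\frac{|d(\sigma)|^2}{\theta}+\theta\Big)+\kappa^{-1}\det\sigma\qquad\text{if }\det\sigma<0\,.
\end{equation}

\medskip\noindent
{\bf Standing assumption.} {\it The minimum $J^\ast$ is attained by a stress $\sigma^\ast$ which is Lipschitz and satisfies $\det\sigma^\ast<0$ on $\overline D$. Outside a finite union $\Gamma$ of compact Lipschitz graphs, $\sigma^\ast$ has bounded continuous derivatives up to order three.}

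\medskip\noindent
We write $d^\ast:=d(\sigma^\ast)=|d^\ast|e^{2i\alpha}$ with a Lipschitz function $\alpha$. From now on $n=(\cos\alpha,\sin\alpha)$ and $t=(-\sin\alpha,\cos\alpha)$ denote the optimal layer directions. Furthermore,
\[
 \theta^\ast:=\min\{1,|d^\ast|\}\,,\qquad\Psi:=d^\ast/\theta^\ast\,,\qquad\gamma:=|\sin2\alpha|\,.
\]
Thus $\theta^\ast$ is the optimal density. We have $|\Psi|\ge1$, and $\Psi=e^{2i\alpha}$ where $\theta^\ast<1$. The layers are parallel to the mesh on the set $Z:=\{\gamma=0\}=\{\sigma^\ast_{12}=0\}$. We call $x_0\in D\setminus\Gamma$ an \emph{alignment point} if
\[
 \sigma^\ast_{12}(x_0)=0\,,\qquad\nabla\sigma^\ast_{12}(x_0)\ne0\,,\qquad\theta^\ast(x_0)<1\,.
\]
Some upper estimates will use the transversality condition
\begin{equation}\label{eq:T}
 |\{x\in D\;|\;\gamma(x)<s\}|\le Cs\qquad\text{for all }s>0\,.
\end{equation}
It holds, for instance, if $\sigma^\ast_{12}\in C^1(\overline D)$ and $\nabla\sigma^\ast_{12}\ne0$ on $Z$. The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide positive constants which are independent of the mesh, the design and all small parameters.

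\begin{lemma}[Error representation]\label{lem:id}
Let $q$ be a design, $\sigma=\sigma^\ast+\cof\D^2\psi\in\Sigma$ and $d=d(\sigma)$. Then $\int_DW(q,\sigma)+\theta\dx-J^\ast=\int_DX\dx$, where
\begin{equation}\label{eq:X}
 X:=\frac{|d-\theta\Psi|^2}{\theta}+(1-\theta)(|\Psi|^2-1)+\frac{1-\theta}{\theta}\big(L_q(\sigma)-|d|^2\big)
\end{equation}
is a sum of three nonnegative terms. Moreover, $\psi_{nt}:=\D^2\psi\,n\cdot t$ satisfies $4\psi_{nt}^2\le X$, and
\begin{equation}\label{eq:psi}
 \int_D|\nabla\psi|^2\dx\lesssim\int_DX\dx\,.
\end{equation}
\end{lemma}

\textbf{Proof.}
The minimum in \eqref{eq:F} is a $C^1$ function of $d\neq0$. At $d^\ast$ its gradient is $2\Psi$ and its value is $2d^\ast\cdot\Psi-|\Psi|^2+1$. Varying $\sigma^\ast$ by smooth compactly supported potentials, and using their density, we get
\begin{equation}\label{eq:EL}
 \int_D\Psi\cdot d(\cof\D^2\psi)\dx=0\qquad\forall\,\psi\in H^2_0(D)\,.
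\end{equation}
Consequently $J^\ast=\int_D2d\cdot\Psi-|\Psi|^2+1+\kappa^{-1}\det\sigma\dx$. We subtract this from the cost, use \eqref{eq:A} and complete the square. This gives \eqref{eq:X}.

Both $d^\ast$ and $\Psi$ are real multiples of $e^{2i\alpha}$, so
\begin{equation}\label{eq:psint}
 -2\psi_{nt}=\Im\big((d-d^\ast)e^{-2i\alpha}\big)=\Im\big((d-\theta\Psi)e^{-2i\alpha}\big)\,.
\end{equation}
Hence $4\psi_{nt}^2\le X$.

Inequality \eqref{eq:psi} is the usual energy estimate for the hyperbolic operator $\psi\mapsto\psi_{nt}$. It requires a smooth function $w$ with $n\cdot\nabla w\ge1$ and $t\cdot\nabla w\ge1$ on $\overline D$. If $\alpha$ varies by less than $\pi/2$, a linear function will do. In general we extend $\alpha$ continuously to $\R^2$ and choose a smooth Lorentz metric whose open future cones contain $n$ and $t$. Every Lorentz metric on $\R^2$ is stably causal \cite[Chapter~3]{BeEhEa96}. It therefore admits a smooth function with positive derivative in all future directions \cite{BeSa05}, and a multiple of this function serves as $w$.

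For $\psi\in C_c^\infty(D)$ put $u_1=n\cdot\nabla\psi$ and $u_2=t\cdot\nabla\psi$. As $\alpha$ is Lipschitz, $t\cdot\nabla u_1$ and $n\cdot\nabla u_2$ differ from $\psi_{nt}$ by at most $C|\nabla\psi|$. Thus for $k>0$
\[
 0=\int_D\div\big(e^{kw}(u_1^2\,t+u_2^2\,n)\big)\dx\ge\int_De^{kw}\big((k-C)|\nabla\psi|^2-\psi_{nt}^2\big)\dx\,.
\]
Fixing $k>C$ and using density we obtain \eqref{eq:psi}.
\qed

\section{Lower error estimates near an alignment point}\label{sec:lower}
Let $x_0$ be an alignment point. We fix a number $\bar\theta\in(\theta^\ast(x_0),1)$ and an arbitrarily small disc $U$ around $x_0$ with $\overline U\subset D\setminus\Gamma$. We may assume that on $\overline U$
\[
 \theta^\ast<\bar\theta\,,\qquad\gamma\le\tfrac12\,,\qquad\gamma\simeq\dist(\cdot,Z)\,,\qquad
 |\nabla\sigma^\ast_{12}-\nabla\sigma^\ast_{12}(x_0)|\le\tfrac12|\nabla\sigma^\ast_{12}(x_0)|\,.
\]
A design is called \emph{porous near $x_0$} if $\theta\le\bar\theta$ on $U$. This holds in particular if its density is uniformly close to $\theta^\ast$ on $U$. Constants may depend on $U$ and $\bar\theta$.

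In this section $q$ is a design of finite cost and $\sigma=\sigma^\ast+\tau$, with $\tau=\cof\D^2\psi$, is the minimizing stress in $J[q]$. Hence $E[q]=\int_DX\dx$. We write $\|\cdot\|_S$ for the norm of $L^2(S)$. The elements of $\T_h$ are called cells, and $\osc f$ is the difference between $f$ and its cell means.

We first show that a nearly optimal laminate which is almost parallel to the mesh keeps $\sigma_{12}$ much closer to a constant than the other stress components.

\begin{lemma}[Stress oscillation in one cell]\label{lem:osc}
Let $q$ be constant on a cell $T\subset U$. Then
\begin{equation}\label{eq:osc0}
 \|\osc\sigma\|_T^2\lesssim\|\osc d\|_T^2\lesssim\int_TX+h^2\dx\,.
\end{equation}
If in addition $\theta\le\bar\theta$ on $T$, then
\begin{equation}\label{eq:osc1}
 \|\osc\sigma\|_T^2\lesssim\int_TX\dx\,,\qquad
 \int_T|\osc\sigma_{12}|\dx\lesssim\int_T\big(\max_T\gamma\big)\sqrt X+X\dx\,.
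\end{equation}
\end{lemma}

\textbf{Proof.}
Since $\div\sigma=0$, the gradient of $\tr\sigma$ is a linear combination of first derivatives of the components of $d$. The scale invariant Ne\v{c}as inequality $\|\osc f\|_T\lesssim\|\nabla f\|_{H^{-1}(T)}$, see \cite{Ne66}, gives the first estimate in \eqref{eq:osc0}. The second follows from $|d-\theta\Psi|^2\le X$ and the Lipschitz continuity of $\Psi$.

Now let $\theta\le\bar\theta$ and $Y:=(X/(1-\bar\theta))^{1/2}$. Let $a_j(x)$ be the optimal coefficients in $L_q(\sigma(x))$, and put $|z|_m^2:=\sum_jm_j|z_j|^2$ for a finite sequence $z$. From $d=\sum_jm_ja_j\omega_j$ and \eqref{eq:X} we get
\begin{equation}\label{eq:key}
 |a\omega-\theta\Psi|_m^2=L_q(\sigma)-|d|^2+|d-\theta\Psi|^2\le\theta\,Y^2\,.
\end{equation}
We multiply the $j$th entry by $\bar\omega_j$ and take its imaginary part. As $a_j$ is real, this yields $|\Im(\Psi\bar\omega)|_m\le Y/\sqrt\theta$. The $\omega_j$ are constant on $T$. Thus the inequality $|\sin(s+s')|\le|\sin s|+|\sin s'|$ gives, for almost all $x,y\in T$,
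\[
 |\Im\omega|_m\le\gamma(x)+\frac{Y(x)}{\sqrt\theta}\,,\qquad
 |\sin(2\alpha(x)-2\alpha(y))|\le\frac{Y(x)+Y(y)}{\sqrt\theta}\,.
\]
On $U$ the angle $2\alpha$ varies by at most $\pi/3$, so $|\Psi(x)-\Psi(y)|\le2|\sin(2\alpha(x)-2\alpha(y))|$. Together with \eqref{eq:key} this shows $|a(x)-a(y)|_m\le3\sqrt\theta\,(Y(x)+Y(y))$. Since $2\sigma_{12}=\sum_jm_ja_j\Im\omega_j$, the Cauchy-Schwarz inequality gives
\begin{align*}
 |\sigma(x)-\sigma(y)|&\le3\,(Y(x)+Y(y))\,,\\
 2\,|\sigma_{12}(x)-\sigma_{12}(y)|&\le3\,(Y(x)+Y(y))\,(\gamma(x)+Y(x))\,.
\end{align*}
Averaging in $y$ and integrating in $x$ proves \eqref{eq:osc1}.
\qed\\

We will apply this on squares whose size is comparable to their distance from $Z$. For a square $Q$ let $Q'$ be the concentric square of three times the side length. There are constants $K,\delta_0>0$ such that for each dyadic $\delta\le\delta_0$ there is a family $\Q_\delta$ of dyadic squares of side $\delta$ with
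\[
 \#\Q_\delta\gtrsim\delta^{-1}\,,\qquad\text{the $Q'$ pairwise disjoint and contained in }U\,,\qquad
 \delta\le\gamma\le K\delta\ \text{ on }Q'\,.
\]
Indeed, $\sin2\alpha$ has a nonzero gradient at $x_0$. It suffices to take $K$ large compared with the Lipschitz constant of $\gamma$ and to place the squares along the level curve $\sin2\alpha=K\delta/2$. A point can lie in squares $Q'$ for only a bounded number of values of $\delta$. Hence \eqref{eq:psi} gives
\begin{equation}\label{eq:sum}
 \sum_{\delta\le\delta_0}\ \sum_{Q\in\Q_\delta}\E_Q\lesssim E[q]\,,\qquad\text{where }\E_Q:=\int_{Q'}X+|\nabla\psi|^2\dx\,.
\end{equation}

\begin{lemma}[Equilibrium forces oscillation]\label{lem:test}
For $Q\in\Q_\delta$ and every dyadic $h\le\delta$,
\begin{equation}\label{eq:test}
 \delta^2\lesssim\E_Q^{1/2}+\frac1h\int_Q|\osc\sigma_{12}|\dx+\|\osc\sigma\|_Q\,.
\end{equation}
If $q$ is constant on the cells in $Q$ and $\theta\le\bar\theta$ on $Q$, then
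\begin{equation}\label{eq:block}
 \E_Q\gtrsim\min\{\delta^4,h^2\}\,.
\end{equation}
\end{lemma}

\textbf{Proof.}
Solving \eqref{eq:psint} for $\tau_{12}$ gives
\[
 \tau_{12}=-\frac{\psi_{nt}}{\cos2\alpha}+\frac{\tan2\alpha}{2}\,(\partial_2^2\psi-\partial_1^2\psi)\,.
\]
On $Q'$ the function $\tan2\alpha$ is Lipschitz and of size $O(\delta)$. One integration by parts yields
\begin{equation}\label{eq:weak}
 \Big|\int\tau_{12}\,\zeta\dx\Big|\lesssim\E_Q^{1/2}\big(\|\zeta\|_{Q'}+\delta\|\nabla\zeta\|_{Q'}\big)\qquad\forall\,\zeta\in H^1_0(Q')\,.
\end{equation}
Let $\eta\in C_c^\infty(Q)$ be a rescaled copy of a fixed nonnegative bump function. Then $\int\eta\dx\simeq\delta^2$ and $|\D^j\eta|\lesssim\delta^{-j}$. By the choice of $U$ we have $|\int\sigma_{12}^\ast\nabla\eta\dx|=|\int\eta\nabla\sigma^\ast_{12}\dx|\gtrsim\delta^2$. Using \eqref{eq:weak} with $\zeta=\partial_i\eta$ we obtain
\begin{equation}\label{eq:main}
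 \delta^2\lesssim\E_Q^{1/2}+\Big|\int\sigma_{12}\nabla\eta\dx\Big|\,.
\end{equation}

Let $p$ be the $1$-periodic function with $p(s)=6s(1-s)$ on $[0,1]$. It has mean one and vanishes at the integers. Let $\tilde\eta(x)$ be the mean of $\eta$ over the vertical segment through $x$ which crosses the cell of $x$. We put
\[
 v:=\eta-\tilde\eta\,p(x_2/h)\,.
\]
This function is Lipschitz and vanishes on $\partial Q$. It has mean zero on every vertical cell edge, so $\partial_1v$ has mean zero on every cell. It agrees with $\eta$ on every horizontal cell edge, so $\partial_2(\eta-v)$ also has mean zero on every cell. The equilibrium equation $\int\sigma_{11}\partial_1v+\sigma_{12}\partial_2v\dx=0$ can therefore be written as
\[
 \int_Q\sigma_{12}\,\partial_2\eta\dx=\int_Q(\osc\sigma_{12})\,\partial_2(\eta-v)-(\osc\sigma_{11})\,\partial_1v\dx\,.
\]
Here $|\partial_2(\eta-v)|\lesssim h^{-1}$, but $|\partial_1v|\lesssim\delta^{-1}$. The integral is thus bounded by the last two terms in \eqref{eq:test}. Exchanging the coordinates gives the same bound for $\int\sigma_{12}\partial_1\eta\dx$. With \eqref{eq:main} this proves \eqref{eq:test}.

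Under the additional assumptions we insert \eqref{eq:osc1} and $\gamma\le K\delta$ to find
\[
 \delta^2\lesssim\E_Q^{1/2}+h^{-1}\delta^2\E_Q^{1/2}+h^{-1}\E_Q\,.
\]
Hence $\E_Q\gtrsim\min\{\delta^4,h^2,h\delta^2\}=\min\{\delta^4,h^2\}$.
\qed\\

We can now prove that second order is lost.

\begin{theorem}[Lower error estimate]\label{thm:lower}
Let $x_0$ be an alignment point and let $h$ be sufficiently small. Every design $q$ on $\T_h$ satisfies
\[
 E[q]\gtrsim h^{9/5}\,.
\]
If $q$ is porous near $x_0$, then
\[
 E[q]\gtrsim h^{3/2}\,.
\]
Both estimates also hold on every quadtree mesh whose elements meeting $U$ have side at least $h$.
\end{theorem}

\textbf{Proof.}
We only use that $q$ is constant on the cells in $U$. For a porous design we take a dyadic $\delta\simeq\sqrt h$. Then \eqref{eq:sum} and \eqref{eq:block} give $E[q]\gtrsim h^2/\delta\simeq h^{3/2}$.

For a general design we must show that there are few cells with $\theta>\bar\theta$. Take a dyadic $\delta\simeq h^{1/5}$ and $Q\in\Q_\delta$, and put $\E:=\E_Q+h^2\delta^2$. By \eqref{eq:osc0}, $\|\osc\sigma\|_{Q'}^2\lesssim\E$.

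Let two cells $T_1,T_2\subset Q'$ share an edge with normal $\nu$, and let $\bar\sigma_1,\bar\sigma_2$ be the means of $\sigma$ on them. Testing $\div\sigma=0$ with the bubble function of this edge gives
\[
 h\,|(\bar\sigma_1-\bar\sigma_2)\nu|\lesssim\|\osc\sigma\|_{T_1\cup T_2}\,.
\]
For both edge directions this controls the jump of the mean of $\sigma_{12}$. Put $\ell:=\sqrt{h\delta}$. A translation by a vector $z$ with $|z|\le\ell$ is composed of $O(\ell/h)$ axis-parallel steps of length at most $h$. Thus
\[
 \|\sigma_{12}(\cdot+z)-\sigma_{12}\|_Q\lesssim(\ell/h)\,\E^{1/2}\,.
\]
The same bound holds for the Lipschitz function $\sigma^\ast_{12}$, because $\E^{1/2}\ge h\delta$. Hence $\tau_{12}$ differs from its mollification at scale $\ell$ by at most $C(\ell/h)\E^{1/2}$ in $L^2(Q)$. By \eqref{eq:weak} and duality, the mollification has norm at most $C(\delta/\ell)\E^{1/2}$ in $L^2(Q)$. We conclude that $\|\tau_{12}\|_Q^2\lesssim\E\delta/h$.

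On $Q$ we have $\gamma\ge\delta$ and
\[
 2\tau_{12}=(\theta-\theta^\ast)\sin2\alpha+\Im(d-\theta\Psi)\,.
\]
Therefore $\|\theta-\theta^\ast\|_Q^2\lesssim\E/(h\delta)$. The union $B$ of the cells in $Q$ with $\theta>\bar\theta$ thus satisfies $|B|\lesssim\E/(h\delta)$, and
\[
 \int_B|\osc\sigma_{12}|\dx\le|B|^{1/2}\|\osc\sigma\|_Q\lesssim(h\delta)^{-1/2}\,\E\,.
\]
On the remaining cells we use \eqref{eq:osc1}. Then \eqref{eq:test} becomes
\[
 \delta^2\lesssim(1+h^{-1}\delta^2)\,\E^{1/2}+h^{-3/2}\delta^{-1/2}\,\E\,,
\]
and so $\E\gtrsim\min\{\delta^4,h^2,h^{3/2}\delta^{5/2}\}\simeq h^2$. For small $h$ the term $h^2\delta^2$ in $\E$ can be absorbed, which leaves $\E_Q\gtrsim h^2$. Now \eqref{eq:sum} gives $E[q]\gtrsim h^2/\delta\simeq h^{9/5}$.
\qed

\section{Upper error estimates using oscillating stresses}\label{sec:upper}
By Lemma~\ref{lem:id}, $E[q]\le\int_DX\dx$ for every $\sigma\in\Sigma$. We construct a stress whose principal directions are almost constant on each element, and we add thin diagonal layers to carry the remaining shear. For an angle $\alpha_T$ we denote the associated frame by $n_T,t_T$.

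\begin{lemma}[A laminate for one element]\label{lem:cell}
Let $T\subset\overline D$ be a square or triangle of diameter at most $\epsilon\le1$. Suppose that on $T$
\[
 |\sigma-\sigma^\ast|+|\alpha_T-\alpha|\le\epsilon\,,\qquad|\sigma n_T\cdot t_T|\le r\le\tfrac12\,.
\]
Then there is a laminate with at most four layer directions, whose density is the mean of $\theta^\ast$ on $T$, such that $X\lesssim\epsilon^2+r$ on $T$.
\end{lemma}

\textbf{Proof.}
The density $\theta^\ast$ is Lipschitz and bounded away from zero, so the first term in \eqref{eq:X} is $O(\epsilon^2)$. The second term vanishes unless $|d^\ast|-1$ changes sign on $T$. In that case both of its factors are $O(\epsilon)$.

Let $m=|\lambda_2|/(\lambda_1+|\lambda_2|)$ be the optimal ratio for $\sigma^\ast$ at some point of $T$. It is bounded away from $0$ and $1$. We take layers along $n_T$, $t_T$ and $b_\pm=(n_T\pm t_T)/\sqrt2$ with proportions $(1-r)(1-m)$, $(1-r)m$, $r/2$ and $r/2$. The last two are omitted if $r=0$. With components in the frame $n_T,t_T$,
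\[
 \sigma=\sigma_{nn}\,n_T\otimes n_T+\sigma_{tt}\,t_T\otimes t_T+\sigma_{nt}\,(b_+\otimes b_+-b_-\otimes b_-)\,.
\]
Moreover $m\sigma_{nn}+(1-m)\sigma_{tt}=O(\epsilon)$. Thus \eqref{eq:two} gives
\[
 L_q(\sigma)\le\frac{(\sigma_{nn}-\sigma_{tt})^2+C\epsilon^2}{1-r}+4r\le|d|^2+C(\epsilon^2+r)\,.
\]
This bounds the third term.
\qed

\begin{remark}\label{rem:free}
The proof is pointwise in the angle. If the angle may vary inside the elements, as in \cite{GeRu15}, we can take $\alpha_T=\alpha(x)$, $\sigma=\sigma^\ast$ and $r=0$. Freezing only $\theta$ and $m$ on $\T_h$ therefore costs $O(h^2)$. The loss in Theorem~\ref{thm:lower} is due to freezing the angle.
\end{remark}

\begin{lemma}[Construction on a block]\label{lem:corr}
Let $Q\subset\overline D$ be a dyadic square of side $\delta\le1$, divided into cells of sufficiently small side $h$. There are $\psi\in H^2_0(Q)$ and laminates on the cells, as in Lemma~\ref{lem:cell}, such that $\sigma=\sigma^\ast+\cof\D^2\psi$ satisfies $\int_QX\dx\lesssim h\delta^2$. If $h\le\delta^2$ and $\gamma\ge\delta/2$ on $Q$, they can be chosen such that $\int_QX\dx\lesssim h^2$.
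\end{lemma}

\textbf{Proof.}
Let $x_T$ be the center of the cell $T$ and $\alpha_T:=\alpha(x_T)$. The first claim follows with $\psi=0$ and $\epsilon,r\simeq h$.

For the second claim let $P$ be the $1$-periodic function with $P(s)=\frac16s(s-\frac12)(s-1)$ on $[0,1]$. It is of class $C^{1,1}$, and $hP''(x_i/h)=(x-x_T)_i$ on $T$. Put $\ell:=h/\delta\in[h,\delta]$. Choose a cutoff function $\zeta$ on $Q$ with $|\D^j\zeta|\lesssim\ell^{-j}$, which vanishes within distance $\ell$ of $\partial Q\cup\Gamma$ and equals one beyond distance $3\ell$. We call a cell \emph{inner} if $\zeta=1$ on it. The other cells have total area $O(\ell\delta)=O(h)$. Define
\[
 \psi:=h^3\zeta\sum_{i=1}^2f_i\,P(x_i/h)\,,\qquad f_i:=\frac{|d^\ast|\,\partial_i\alpha}{n_it_i}\,.
\]
Since $|n_it_i|=\gamma/2\ge\delta/4$, we have $|\D^jf_i|\lesssim\delta^{-1-j}$ on $Q\setminus\Gamma$ for $j\le2$. Hence
\[
 \D^2\psi=\zeta\sum_{i=1}^2f_i\,(x-x_T)_i\,e_i\otimes e_i+R\,,
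\]
where $|R|\lesssim h^2/\delta^2$ on inner cells and $|R|\lesssim h^2/(\delta\ell)=h$ on the others. In particular $|\sigma-\sigma^\ast|\lesssim h/\delta$. Replacing the frame $n_T,t_T$ by $n(x),t(x)$ in the next expression causes an error $O(h^2/\delta)$, so
\[
 \D^2\psi\,n_T\cdot t_T=\zeta\,|d^\ast|\,\nabla\alpha\cdot(x-x_T)+O(|R|+h^2/\delta)\,.
\]
On the other hand, $\sigma^\ast n_T\cdot t_T=\frac12|d^\ast|\sin(2\alpha-2\alpha_T)$. This is $O(h)$ on all cells, and it equals $|d^\ast|\,\nabla\alpha\cdot(x-x_T)+O(h^2)$ on inner cells. The shear $\sigma n_T\cdot t_T=\sigma^\ast n_T\cdot t_T-\D^2\psi\,n_T\cdot t_T$ is therefore $O(h^2/\delta^2)$ on inner cells and $O(h)$ on the others. Lemma~\ref{lem:cell} with $\epsilon\simeq h/\delta\le\sqrt h$ yields
\[
 \int_QX\dx\lesssim\delta^2\cdot\frac{h^2}{\delta^2}+h\cdot h\,.
\]
\qed\\

To assemble the blocks we use a decomposition of Whitney type. For $0<\varrho\le\frac12$ let $\mathcal W_\varrho$ be the family of maximal dyadic squares $Q\subset\overline D$ whose side satisfies $\delta_Q\le\min\{1,\min_Q\gamma+\varrho\}$. These squares partition $D$. By maximality and the Lipschitz continuity of $\gamma$,
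\begin{equation}\label{eq:whitney}
 \delta_Q>\varrho/2\,,\qquad\delta_Q\simeq\gamma+\varrho\ \text{ on }Q\,,\qquad
 \gamma\ge\delta_Q/2\ \text{ on }Q\ \text{ if }\delta_Q>2\varrho\,.
\end{equation}
If \eqref{eq:T} holds, integration over the level sets of $\gamma$ gives
\begin{equation}\label{eq:count}
 \#\mathcal W_\varrho\simeq\int_D\frac{\dx}{(\gamma+\varrho)^2}\lesssim\frac1\varrho\,,\qquad
 \sum_{Q\in\mathcal W_\varrho}\delta_Q\simeq\int_D\frac{\dx}{\gamma+\varrho}\lesssim|\ln\varrho|\,.
\end{equation}
The two equivalences in \eqref{eq:count} do not need \eqref{eq:T}.

\begin{theorem}[Upper error estimate]\label{thm:upper}
For sufficiently small $h$ there is a design $q_h$ on $\T_h$, with at most four layer directions per element and with the element means of $\theta^\ast$ as densities, such that
\[
 E[q_h]\lesssim\int_D\frac{h^2}{h+\sin^22\alpha}\dx\,.
\]
The right hand side is $O(h^2)$ if $\gamma>0$ on $\overline D$, and it is $O(h^{3/2})$ if \eqref{eq:T} holds.
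\end{theorem}

\textbf{Proof.}
Take $\varrho=\sqrt h$. On blocks $Q\in\mathcal W_\varrho$ with $\delta_Q\le2\varrho$ we use the first construction of Lemma~\ref{lem:corr}, and on the others the second. Each block contributes $O(h^2)$. The potentials, extended by zero, add up to a function in $H^2_0(D)$. Hence $E[q_h]\lesssim h^2\,\#\mathcal W_\varrho$, and the claims follow from \eqref{eq:count}.
\qed\\

The densities of $q_h$ converge uniformly to $\theta^\ast$, so $q_h$ is porous near $x_0$ for small $h$. Together with Theorem~\ref{thm:lower} this determines the order.

\begin{corollary}[Exact order on uniform meshes]\label{cor:sharp}
Let $x_0$ be an alignment point and let \eqref{eq:T} hold. For small $h$, the infimum of $E[q]$ over all designs on $\T_h$ which are porous near $x_0$ is $\simeq h^{3/2}$.
\end{corollary}

\begin{remark}
Our constructions preserve the volume $\int_D\theta^\ast\dx$ exactly. For designs with this volume, $E[q]$ is the excess compliance. All results therefore also hold under the corresponding volume constraint.
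\end{remark}

\section{Choice of the mesh}\label{sec:mesh}
Theorem~\ref{thm:lower} shows that a quadtree mesh has to be refined near alignment points if the order is to be recovered. Let $h(x)$ be the side of the element containing $x$. Given $\Lambda\ge1$, we call the mesh \emph{slowly varying near $x_0$} if
\[
 h(x)\le\Lambda\,h(y)\qquad\text{for almost all }x,y\in U\text{ with }|x-y|\le\tfrac12\dist(x,Z)\,.
\]
This admits every power law grading towards $Z$.

\begin{theorem}[Adaptive meshes]\label{thm:adapt}
Let $x_0$ be an alignment point and let $N$ be sufficiently large.
\begin{itemize}
\item[(i)] If \eqref{eq:T} holds, there is a design on a quadtree mesh with at most $N$ elements such that $E[q]\lesssim N^{-1}\ln^2N$. The design is porous near $x_0$, and the mesh is slowly varying near $x_0$ with $\Lambda$ independent of $N$.
\item[(ii)] Fix $\Lambda$. If a quadtree mesh with at most $N$ elements is slowly varying near $x_0$, then every design on it which is porous near $x_0$ satisfies $E[q]\gtrsim N^{-1}\ln^2N$.
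\end{itemize}
\end{theorem}

\textbf{Proof.}
(i) For small $\varrho$ we divide each $Q\in\mathcal W_\varrho$ uniformly into squares of side $h_Q$, the largest dyadic number not exceeding $\varrho^{3/2}\delta_Q^{1/2}$. If $\delta_Q>2\varrho$, then $h_Q\le\delta_Q^2$. Otherwise $h_Q\simeq\delta_Q^2$. In both cases Lemma~\ref{lem:corr} gives a contribution $O(h_Q^2)$. By \eqref{eq:count} the error and the number of elements satisfy
\[
 E[q]\lesssim\sum_Q\varrho^3\delta_Q\lesssim\varrho^3|\ln\varrho|\,,\qquad
 \sum_Q\frac{\delta_Q^2}{h_Q^2}\lesssim\varrho^{-3}|\ln\varrho|\,.
\]
We choose $\varrho^3=C N^{-1}\ln N$ with $C$ large. By \eqref{eq:whitney} the mesh size is $h(x)\simeq\varrho^{3/2}(\gamma(x)+\varrho)^{1/2}$. It is slowly varying near $x_0$ and tends to zero uniformly, which also gives porosity.

(ii) We may assume $E[q]\le N^{-1/2}$. Consider a dyadic $\delta$ with $N^{-1/7}\le\delta\le\delta_1$, where $\delta_1\le\delta_0$ is a small constant. For $Q\in\Q_\delta$ let $h_Q$ be the minimum of $\delta$ and the sides of the elements meeting the interior of $Q$. The design is constant on the dyadic squares of side $h_Q$ in $Q$, so \eqref{eq:block} gives $\E_Q\gtrsim\min\{\delta^4,h_Q^2\}$.

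By \eqref{eq:sum}, at most $CN^{-1/2}\delta^{-4}\le CN^{-1/14}\delta^{-1}$ of these squares have $h_Q\ge\delta^2$. Hence $\gtrsim\delta^{-1}$ of them have $h_Q<\delta^2$. Let $Q$ be one of these. Since $\dist(Q,Z)\gtrsim\delta$, a bounded number of applications of the slow variation shows that all elements meeting its interior have side at most $Ch_Q$. This is at most $\delta$ if $\delta_1$ is small. Thus $Q$ contains $N_Q\gtrsim\delta^2/h_Q^2$ elements, and $(N_Q\E_Q)^{1/2}\gtrsim\delta$.

We sum over these squares and over the $\gtrsim\ln N$ admissible values of $\delta$. The bounded overlap, \eqref{eq:sum} and the Cauchy-Schwarz inequality give
\[
 \ln N\lesssim\sum_{\delta,Q}(N_Q\E_Q)^{1/2}\lesssim(N\,E[q])^{1/2}\,.
\]
\qed\\

The loss can also be avoided without adaptivity, by changing the shape of the elements.

\begin{theorem}[Criss-cross meshes]\label{thm:cross}
Cut every square of $\T_h$ along both diagonals. For sufficiently small $h$ there is a design on the resulting triangulation with $E[q]\lesssim h^2$. Outside a boundary layer of width $O(h)$ it consists of solid material and orthogonal rank two laminates.
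\end{theorem}

\textbf{Proof.}
Write $\sigma^\ast=\cof\D^2\phi$ with $\phi\in C^{2,1}(\overline D)$. Let $\varphi$ be the centered Zwart-Powell box spline \cite{Zw73,BoHoRi93}. The quasi-interpolant
\[
 S\phi:=\sum_{T\in\T_h}\big(\phi-\tfrac{h^2}{8}\Delta\phi\big)(x_T)\;\varphi\big((\cdot-x_T)/h\big)
\]
is $C^1$ and quadratic on each triangle. It is local, and it reproduces quadratic polynomials at distance at least $3h$ from $\partial D$. There Taylor's formula gives $|\D^j(S\phi-\phi)|\lesssim h^{3-j}$ for $j\le2$.

Let $\zeta$ be a cutoff function with $|\D^j\zeta|\lesssim h^{-j}$ which vanishes within distance $3h$ of $\partial D$ and equals one beyond distance $5h$. Put $\psi:=\zeta\,(S\phi-\phi)$ and $\sigma:=\sigma^\ast+\cof\D^2\psi$. Then $|\sigma-\sigma^\ast|\lesssim h$. On triangles with $\zeta=1$ the stress is constant. Its eigenframe is within $O(h)$ of $n,t$, because the eigenvalues of $\sigma^\ast$ are separated. On these triangles Lemma~\ref{lem:cell} applies with $\epsilon\simeq h$ and $r=0$. The other triangles have total area $O(h)$, and on them it applies with $\epsilon,r\simeq h$.
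\qed

\section{Regularized shear modulus}\label{sec:reg}
In computations one usually keeps the orthogonal rank two laminates and replaces their vanishing shear modulus by a small number $\beta>0$. In \cite{GeRu15} this is done for all densities, including $\theta=1$. With components in the frame of the laminate, the energy density becomes
\[
 W_\beta(q,\sigma):=A^{-1}\sigma:\sigma+\frac{1-\theta}{\theta}\Big(\frac{\sigma_{nn}^2}{1-m}+\frac{\sigma_{tt}^2}{m}\Big)+\Big(\frac1\beta-\frac1\mu\Big)\sigma_{nt}^2\,.
\]
We admit $0<m<1$ and $8\beta\le\theta\le1$. As the proof below shows, the lower bound on $\theta$ ensures that the optimal value remains $J^\ast$ for small $\beta$. Let $E_{\beta,h}$ be the infimum of the error over all such designs on $\T_h$, with $W_\beta$ in place of $W$.

\begin{theorem}[Exact order for regularized laminates]\label{thm:reg}
Assume that there is an alignment point and that \eqref{eq:T} holds. For sufficiently small $\beta$ and all dyadic $h\le\beta$,
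\[
 E_{\beta,h}\simeq\frac{h^2}{\sqrt\beta}\,.
\]
\end{theorem}

\textbf{Proof.}
By \eqref{eq:two}, Lemma~\ref{lem:id} remains valid if the third term of \eqref{eq:X} is replaced by
\[
 \frac{1-\theta}{\theta}\,\frac{(m\sigma_{nn}+(1-m)\sigma_{tt})^2}{m(1-m)}
 +\Big(\frac1\beta-\frac1\mu-4\,\frac{1-\theta}{\theta}\Big)\sigma_{nt}^2\,.
\]
In our units $1/\mu<4$. Since $\theta\ge8\beta$, the last bracket lies between $1/(2\beta)$ and $1/\beta$.

For the lower bound consider a cell $T\subset U$ with lamination angle $\alpha_T$. Put $\omega=e^{2i\alpha_T}$ and $a=\sigma_{nn}-\sigma_{tt}$. Then $d=(a+2i\sigma_{nt})\,\omega$, and hence
\[
 |d-a\omega|\le\sqrt{8\beta X}\le\sqrt{\theta X}\,,\qquad|a\omega-\theta\Psi|\le2\sqrt{\theta X}\,.
\]
The second inequality is \eqref{eq:key} for a single layer and $Y=2\sqrt X$. The argument following \eqref{eq:key} therefore bounds the oscillations of $a\omega$ and of $\Im(a\omega)$, with no restriction on $\theta$ from above. We add the contribution of $d-a\omega$ and use the first inequality of \eqref{eq:osc0}. This yields \eqref{eq:osc1} with $\max_T\gamma+\sqrt\beta$ in place of $\max_T\gamma$. For a dyadic $\delta\simeq\sqrt\beta$ the proof of \eqref{eq:block} is thus unchanged. It gives $\E_Q\gtrsim\min\{\beta^2,h^2\}=h^2$ for all $Q\in\Q_\delta$, and \eqref{eq:sum} proves $E_{\beta,h}\gtrsim h^2/\sqrt\beta$.

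For the upper bound we omit the diagonal layers in Lemma~\ref{lem:cell}. Its conclusion becomes $X\lesssim\epsilon^2+r^2/\beta$. We use the stresses of Lemma~\ref{lem:corr} on $\mathcal W_\varrho$ with $\varrho=\sqrt\beta$. A block of side $\delta\le2\varrho$ contributes $O(\delta^2h^2/\beta)=O(h^2)$. A larger block satisfies $h\le\beta\le\delta^2$ and contributes at most a constant times
\[
 h^2+\delta^2\cdot\frac{h^4}{\delta^4\beta}+h\cdot\frac{h^2}{\beta}\le3h^2\,.
\]
By \eqref{eq:count} there are $O(\beta^{-1/2})$ blocks.
\qed

\section{An explicit example}\label{sec:example}
We use a piece of Michell's wheel under torsion \cite{Mi04}. Let $D=(0,1)^2$ and let $(R,\vartheta)$ be polar coordinates around a point $z\notin\overline D$. For $M>0$ we prescribe the traction of the divergence free field
\[
 \sigma^\ast=\frac{M}{2R^2}\,(e_R\otimes e_\vartheta+e_\vartheta\otimes e_R)\,.
\]
Then $\det\sigma^\ast<0$ and $d^\ast=iMR^{-2}e^{2i\vartheta}$. The lamination parameters are
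\[
 \alpha=\vartheta+\tfrac\pi4\,,\qquad m=\tfrac12\,,\qquad\theta^\ast=\min\{1,MR^{-2}\}\,.
\]
To check optimality take the displacement $u=Rf(R)\,e_\vartheta$ with $Rf'(R)=\max\{1,MR^{-2}\}$. Its strain $\varepsilon[u]$ is trace free and satisfies $d(\varepsilon[u])=\Psi$. Hence $\Psi\cdot d(\tau)=2\,\tau:\varepsilon[u]$, which has integral zero for every difference $\tau$ of feasible stresses. This is \eqref{eq:EL}, the only consequence of optimality used to derive \eqref{eq:X}. Since $X\ge0$, the stress $\sigma^\ast$ is a minimizer, and the standing assumption holds with $\Gamma=\emptyset$.

Take $M=1$. For the two centers below, the optimal design is analytic on $\overline D$ and has neither solid nor void regions. We have $\gamma=|\cos2\vartheta|$. For $z=(-2,\frac12)$ this is positive on $\overline D$, and the best error on $\T_h$ is $O(h^2)$. For $z=(-1,-1)$ every interior point of the diagonal $x_1=x_2$ is an alignment point, and \eqref{eq:T} holds. No sequence of designs on $\T_h$ then converges with second order, and the best porous designs have error $\simeq h^{3/2}$. The meshes of Theorem~\ref{thm:adapt} are refined along this diagonal, although the wheel is invariant under rotations around $z$.

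\section{Conclusion}\label{sec:sum}
For pure traction problems with a regular optimal stress of negative determinant, freezing the lamination angle on square elements can cost more than freezing the density and the ratio. The loss arises where the layers turn through a mesh direction. It can be avoided by a pointwise angle as in \cite{GeRu15} or by criss-cross elements. For transversal alignment, refinement towards the curves $\sigma^\ast_{12}=0$ reduces it to a squared logarithm.

Three restrictions in the lower estimates remain. The exponent $3/2$ is proved for designs that are porous near an alignment point. If nearly solid elements are admitted there, we only locate the exponent between $3/2$ and $9/5$. The factor $\ln^2N$ is proved to be necessary only for porous designs on slowly varying meshes. Finally, clamped boundary parts are not covered, because $\int_D\det\sigma\dx$ is then no longer fixed by the data.

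\begin{thebibliography}{99}
\small
\bibitem{Al02} G.~Allaire, \emph{Shape Optimization by the Homogenization Method}, Springer, 2002.
\bibitem{AlAu99} G.~Allaire, S.~Aubry, On optimal microstructures for a plane shape optimization problem, \emph{Struct. Optim.} 17 (1999), 86--94.
\bibitem{AlBoFr97} G.~Allaire, E.~Bonnetier, G.~Francfort, F.~Jouve, Shape optimization by the homogenization method, \emph{Numer. Math.} 76 (1997), 27--68.
\bibitem{AlKo93} G.~Allaire, R.~V.~Kohn, Optimal design for minimum weight and compliance in plane stress using extremal microstructures, \emph{European J. Mech. A Solids} 12 (1993), 839--878.
\bibitem{Av87} M.~Avellaneda, Optimal bounds and microgeometries for elastic two-phase composites, \emph{SIAM J. Appl. Math.} 47 (1987), 1216--1228.
\bibitem{BaCa08} S.~Bartels, C.~Carstensen, A convergent adaptive finite element method for an optimal design problem, \emph{Numer. Math.} 108 (2008), 359--385.
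\bibitem{BeEhEa96} J.~K.~Beem, P.~E.~Ehrlich, K.~L.~Easley, \emph{Global Lorentzian Geometry}, 2nd ed., Marcel Dekker, 1996.
\bibitem{BeSa05} A.~N.~Bernal, M.~S\'anchez, Smoothness of time functions and the metric splitting of globally hyperbolic spacetimes, \emph{Comm. Math. Phys.} 257 (2005), 43--50.
\bibitem{BoHoRi93} C.~de~Boor, K.~H\"ollig, S.~Riemenschneider, \emph{Box Splines}, Springer, 1993.
\bibitem{CaCaLu11} J.~Casado-D\'iaz, C.~Castro, M.~Luna-Laynez, E.~Zuazua, Numerical approximation of a one-dimensional elliptic optimal design problem, \emph{Multiscale Model. Simul.} 9 (2011), 1181--1216.
\bibitem{CoGeLe15} S.~Conti, B.~Geihe, M.~Lenz, M.~Rumpf, A posteriori modeling error estimates in the optimization of two-scale elastic composite materials, arXiv:1511.04329.
\bibitem{DiSi95} A.~D\'iaz, O.~Sigmund, Checkerboard patterns in layout optimization, \emph{Struct. Optim.} 10 (1995), 40--45.
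\bibitem{FrMu86} G.~Francfort, F.~Murat, Homogenization and optimal bounds in linear elasticity, \emph{Arch. Rational Mech. Anal.} 94 (1986), 307--334.
\bibitem{GeRu15} B.~Geihe, M.~Rumpf, A posteriori error estimates for sequential laminates in shape optimization, arXiv:1501.07461.
\bibitem{KoSt86} R.~V.~Kohn, G.~Strang, Optimal design and relaxation of variational problems I--III, \emph{Comm. Pure Appl. Math.} 39 (1986).
\bibitem{Lu96} M.~Luskin, On the computation of crystalline microstructure, \emph{Acta Numer.} 5 (1996), 191--257.
\bibitem{Mi04} A.~G.~M.~Michell, The limits of economy of material in frame-structures, \emph{Phil. Mag.} 8 (1904), 589--597.
\bibitem{Ne66} J.~Ne\v{c}as, Sur les normes \'equivalentes dans $W^{(k)}_p(\Omega)$ et sur la coercivit\'e des formes formellement positives, in \emph{\'Equations aux d\'eriv\'ees partielles}, Presses de l'Universit\'e de Montr\'eal, 1966.
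\bibitem{TyStMa26} M.~Tyburec, M.~Stingl, S.~Ma, Towards realizable free material optimization via energy bound hierarchy, arXiv:2602.23180.
\bibitem{Zw73} P.~B.~Zwart, Multivariate splines with nondegenerate partitions, \emph{SIAM J. Numer. Anal.} 10 (1973), 665--673.
\end{thebibliography}

\end{document}
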